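# Complexity-Theoretic Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

Occam's razor asks for the shortest hypothesis that fits the data. We show that if NP is easy on average, then such a hypothesis can be found in worst-case polynomial time. Given samples from an unknown efficiently samplable distribution, our algorithm outputs an efficient sampling program within KL divergence $\epsilon$ of it. If some efficient $s$-bit program is within divergence $\delta<\epsilon$, then the output has at most $\frac{\epsilon}{\epsilon-\delta}(s+O(\log N))$ bits, where $N$ bounds the size parameters. In particular, it is only $O(\log N)$ bits longer than the program that generated the data.

The factor $\epsilon/(\epsilon-\delta)$ is a sharp threshold. For all constants $0<\delta<\epsilon$, we prove that every smaller factor is NP-hard, by a reduction from the recently announced hardness of Uniform Sparsest Cut. Any improvement of the factor would therefore rule out Heuristica.

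Our main tool is a polynomial-time form of Solomonoff's domination theorem. Every samplable distribution is dominated, on every string, by an efficient next-bit predictor if and only if time-bounded Kolmogorov complexity is easy to approximate. The predictor detects its own failures and bets on them in advance.

## 1 Introduction

A theory of induction should both predict observations and explain them. Solomonoff [Sol64] addressed prediction. His universal distribution gives every string at least about $2^{-s}$ times the probability that any $s$-bit randomized program gives it. Rissanen [Ris78] and Barron and Cover [BC91] addressed explanation through the minimum description length (MDL) principle, which selects a shortest hypothesis that fits the data. For general programs neither method is computable, and their time-bounded versions range over exponentially many programs.

Hirahara and Nanashima [HN25a] showed that prediction becomes feasible when time-bounded Kolmogorov complexity is easy to approximate. This holds in Heuristica [Imp95], the world in which NP is easy on average but hard in the worst case. For every efficient $s$-bit source, their algorithm approximates the distribution of the next symbol on most rounds, once the number of rounds is a large multiple of $s$. A revised version [HN25b] runs in fully polynomial time. As a consequence, all samplable distributions can be learned.

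However, the hypothesis in [HN25a] consists of the inference algorithm together with its training samples. It reproduces the source without giving a short account of it. There is reason to expect a short account to be harder to find, since finding a short program consistent with labeled examples is NP-hard [Hir22b]. Can the law behind the data be recovered at its true length without solving NP in the worst case? If the data obey a short law only approximately, where exactly does NP-hardness begin?

## 2 Our Results

We answer both questions. An *$N$-sampler* is a randomized program $\Pi$ of length at most $N$ that always halts within $N$ steps. Let $\mathcal D_\Pi$ be its output distribution. For a distribution $\mathcal H$ over $\{0,1\}^n$, define
$$\mathrm{MDL}^N_\delta(\mathcal H)=\min\{|\Pi| : \Pi\text{ is an $N$-sampler and }\mathrm{KL}(\mathcal H\|\mathcal D_\Pi)\le\delta\}.$$
Let $\mathrm{MDL}_\delta(\mathcal H)$ be the minimum of this quantity over all $N$.

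**Theorem 2.1.** *If* $\mathsf{DistNP}\subseteq\mathsf{AvgP}$*, then there are a constant $c$ and a randomized polynomial-time learner with the following property. Let $\mathcal H$ be generated by any $N$-sampler, and let $1/N\le\epsilon\le N$. Given $1^N$, $\epsilon$, and independent samples from $\mathcal H$, with probability at least $0.9$ the learner outputs a $\mathsf{poly}(N)$-sampler $\Pi$ such that $\mathrm{KL}(\mathcal H\|\mathcal D_\Pi)\le\epsilon$ and*
$$|\Pi|\le\frac{\epsilon}{\epsilon-\delta}\left(\mathrm{MDL}^N_\delta(\mathcal H)+c\log N\right)\qquad\text{for every }0\le\delta\le\epsilon-1/N .$$

Taking $\delta=0$, data generated by an $s$-bit program are explained in $s+O(\log N)$ bits, to any inverse-polynomial accuracy. The learner does not need to know $s$ or $\delta$. The probabilities of its hypothesis can also be evaluated exactly in polynomial time. The hypothesis may run polynomially slower than the source, and we do not optimize the sample complexity.

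When $\mathcal H$ is a point mass, this is the approximate search problem for time-bounded Kolmogorov complexity, which Hirahara [Hir18; Hir20] solved in Heuristica. For a general $\mathcal H$ it does not suffice to compress the samples, because their description must include their entropy. We know of no earlier algorithm that outputs even an $O(s)$-bit hypothesis under an average-case assumption. See [GNO26] for a survey of learning and compression.

### 2.1 A Sharp Threshold for Heuristica

Let $\mathrm{GapMDL}_{\delta,\epsilon}[\rho]$ be the following promise problem, where $c$ is the constant above. The input consists of $1^N$, an $N$-sampler for $\mathcal H$, and an integer $s$.

- Yes: $\mathrm{MDL}^N_\delta(\mathcal H)\le s$.
- No: $\mathrm{MDL}_\epsilon(\mathcal H)>\rho\,(s+c\log N)$.

**Theorem 2.2.** *Fix rationals $0<\delta<\epsilon$, and let $\rho=\epsilon/(\epsilon-\delta)$.*

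1. *If* $\mathsf{DistNP}\subseteq\mathsf{AvgP}$*, then* $\mathrm{GapMDL}_{\delta,\epsilon}[\rho]\in\mathsf{pr\text{-}BPP}$.
2. *For every constant $1\le\rho'<\rho$, the problem $\mathrm{GapMDL}_{\delta,\epsilon}[\rho']$ is NP-hard under randomized many-one reductions.*

Item 1 is immediate from Theorem 2.1. Item 2 starts from the constant-factor hardness of Uniform Sparsest Cut, which is a recent preprint [OAI26]. Theorem 7.1 states exactly what we use from it.

Thus, lowering the factor in Item 1 by any constant, for a single pair $(\delta,\epsilon)$, would exclude Heuristica. The closest earlier result is the characterization of Pessiland in [HN26]. It concerns the average-case complexity of a different description-length problem, with factors $\ell^{1-o(1)}$ and $O(\ell)$ on its two sides. In Theorem 2.2 the two factors meet.

### 2.2 Solomonoff's Domination Theorem in Polynomial Time

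A *predictor* $P$ is a circuit that maps each prefix to the probability that the next bit is 1. It defines a distribution whose probabilities are efficiently computable. The assumption of [HN25a] is that $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$ (see Section 4). We show that it characterizes both optimal prediction and optimal explanation.

**Theorem 2.3.** *The following are equivalent.*

1. $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$.
2. *For every samplable family $\{\mathcal S_{n,t}\}$, a randomized polynomial-time algorithm outputs, with probability at least $2/3$, a predictor $P$ such that $P(w)\ge\mathcal S_{n,t}(w)/\mathsf{poly}(n+t)$ for all $w\in\{0,1\}^n$.*
3. *The learner of Theorem 2.1 exists when it and its hypothesis may read a public random string, drawn independently of the source (in the sense of Theorem 6.1).*

Apply Item 2 to the output of a random program. For every string $w$ and every $t$-sampler $\Pi$, we obtain
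$$\log\frac1{P(w)}\le\log\frac1{\mathcal D_\Pi(w)}+|\Pi|+O(\log t).$$
Hence the log loss on every individual string $w$ is at most $\mathrm K^t(w)+O(\log t)$. On an $s$-bit source, the cumulative KL divergence is at most $s+O(\log t)$. This is Solomonoff's bound with its leading constant 1, which the exact factor in Theorem 2.1 requires. If NP is easy on average, even the logarithmic term can be removed.

**Theorem 2.4.** *If* $\mathsf{DistNP}\subseteq\mathsf{AvgP}$*, then for every samplable family $\{\mathcal S_{n,t}\}$ one can construct, in deterministic time $\mathsf{poly}(n,t,1/\eta)$, a predictor $P$ such that $P(w)\ge(1-\eta)\,\mathcal S_{n,t}(w)$ for all $w\in\{0,1\}^n$.*

In the language of average-case complexity, every samplable distribution is then dominated by a polynomial-time computable one. Ben-David, Chor, Goldreich, and Luby [BCGL92] showed that this fails if one-way functions exist. In the absence of one-way functions, universal extrapolation [IL90; HN23] gives the inequality for most $w\sim\mathcal S_{n,t}$. The exceptional set, however, may contain every output of a particular short program.

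## 3 Technical Overviews

### 3.1 A Predictor That Bets on Its Own Failures

The algorithm of [HN25a] cuts its input into blocks. It predicts each block with an average-case algorithm, using the earlier blocks as advice. The analysis uses a chain rule, proved by hashing each block for as long as the hash bits look random (see also [Hir22a; GK22; KK25]). The chain rule loses logarithmically many bits per block, and this can add up to a constant fraction of $s$.

We keep this framework and make two changes. First, we end a block only when the average-case predictor has provably failed. If only $k$ hash bits of the current block look random, then a known sampler produces that block with probability at least about $2^{-k}$. If our prediction of this sampler is much lower, we raise an *alarm*. Alarms are efficiently recognizable. Their total probability is at most the failure probability $\theta$ of the average-case algorithm.

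Second, we move part of the probability mass onto the alarms, so that each alarm multiplies our probability by about $1/\theta$. The loss per block in the chain rule does not depend on $\theta$. For a small inverse-polynomial $\theta$, each alarm therefore repays the loss of the block that it ends. Only the last block remains unpaid.

### 3.2 From Prediction to Explanation

Feed samples from $\mathcal H$ to the predictor until its next-sample distribution is within divergence $\epsilon$. Until then, it loses $\epsilon-\delta$ bits per sample against an $s$-bit program with divergence $\delta$. So it stops after about $m=s/(\epsilon-\delta)$ samples. These samples can be recovered from about $m\cdot\mathrm{Ent}(\mathcal H)+s+m\delta$ hash bits, where $\mathrm{Ent}$ denotes entropy.

Any typical sample sequence would serve equally well. We therefore learn $\mathcal H$ accurately and generate synthetic samples whose first $m\cdot\mathrm{Ent}(\mathcal H)$ hash bits equal a pseudorandom string. Only the other $s+m\delta=s\epsilon/(\epsilon-\delta)$ bits need to be stored.

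This step adapts bits-back coding [HvC93] and random binning [YAG14]. The idea of describing a model through samples supplied by a teacher also appears in [FQJ+26], without an efficient worst-case encoder.

### 3.3 Hardness

As in [Hir22b], we attach a long random string to each element of the instance, here to each vertex of a graph. A sample reveals noisy linear equations in these strings. Storing the strings of a vertex set improves the fit in proportion to the size of the set, minus a penalty for its boundary. If the graph has a sparse cut, a fraction of the strings buys the same fraction of the fit. If it is an expander, almost nothing is gained until almost all strings are stored. Hardt and Moitra [HM13] found a threshold of a similar kind for robust subspace recovery.

**Organization of This Paper.** Section 4 collects the tools. Section 5 constructs the predictor and proves Theorem 2.4. Section 6 proves Theorems 2.1 and 2.3. Section 7 proves Item 2 of Theorem 2.2.

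## 4 Preliminaries

Logarithms are in base 2, and $\Delta_{\rm tv}$ denotes total variation distance. Programs run on a fixed efficient universal machine. We write $\mathrm K$ and $\mathrm K^t$ for Kolmogorov complexity and its $t$-time-bounded version. For average-case complexity classes we follow [BT06].

For a distribution $\mathcal D$ over $\{0,1\}^n$ and $y\in\{0,1\}^{\le n}$, let $\mathcal D(y)$ be the probability of the *prefix* $y$. A family $\{\mathcal S_{n,t}\}$ of distributions over $\{0,1\}^n$, with $n\ge2$, is *samplable* if one algorithm samples it in polynomial time on input $(1^n,1^t)$. Further unary parameters may be packed into $t$.

A predictor outputs rational numbers $P(b\mid y)$, and $P(y)=\prod_iP(y_i\mid y_{<i})$. It is *dyadic* if its outputs are binary fractions. A dyadic predictor can be sampled exactly.

**Pseudorandom Families.** A family $\mathcal G=\{\mathcal G_T\}_{T\in\mathbb N}$ is *pseudorandom* if each $\mathcal G_T$ is a list of $\mathsf{poly}(T)$ strings of length $T$ that fools all circuits of size $T$ with error $1/T$. We take the list sizes to be powers of two.

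Lists of $O(T^4)$ random strings form such a family with probability at least $0.99$, by Hoeffding's inequality and a union bound. This is the public random string of Theorem 2.3. If $\mathsf{DistNP}\subseteq\mathsf{AvgP}$, then some pseudorandom family is computable in time $\mathsf{poly}(T)$ [IW97; BFP05].

With access to $\mathcal G$, the acceptance probability of a circuit can be approximated deterministically, to any inverse-polynomial error. We call the result its *estimate*.

### 4.1 Meta-Complexity

The assumption $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$ says that, for some constant $c'$, a randomized polynomial-time algorithm given $(x,1^s,1^t)$ distinguishes $\mathrm K^t(x)\le s$ from $\mathrm K(x)>s+c'\log(t|x|)$. It follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ [Hir20; GKLO22]. We use three known results.

**Fact 4.1** (Inversion [HS17; IL89]; see [HN25a, Lemma 4.6 and Appendix A]). *If* $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$*, then there is a randomized polynomial-time algorithm $\mathsf{Inv}$ such that, for every circuit $f$, every $\theta>0$, and uniform $\sigma$,*
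$$\Delta_{\rm tv}\big((\sigma,f(\sigma)),\ (\mathsf{Inv}(f,f(\sigma),1^{\lceil1/\theta\rceil}),f(\sigma))\big)\le\theta .$$

**Fact 4.2** (Coding [LOZ22]). *For every samplable family there is a polynomial $p=p(n+t)$ such that, for every $x\in\{0,1\}^n$, we have $\mathrm K^p(x\mid r)\le\log(1/\mathcal S_{n,t}(x))+\log p$ with probability at least $2/3$ over $r\in\{0,1\}^p$.*

**Fact 4.3** (Reconstruction [Yao82; GL89]). *There are a constant $c_0$ and a randomized oracle algorithm $\mathsf{Rec}$ with the following property. Let $x\in\{0,1\}^n$ and $0<\beta\le1/2$. Suppose that a randomized function $f$ accepts $(a_j,\langle a_j,x\rangle)_{j\le k+1}$, for uniform $a_j\in\mathbb F_2^n$, with probability at least $\beta$ more than when the last inner product is replaced by a uniform bit. Then, for uniform $A\in\mathbb F_2^{k\times n}$, we have $\mathsf{Rec}^f(A,Ax)=x$ with probability at least $(\beta/n)^{c_0}$. The running time is $\mathsf{poly}(n,k,1/\beta)$.*

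Indeed, at least a $\beta/2$ fraction of the choices of the first $k$ pairs retain advantage $\beta/2$, and the Goldreich–Levin algorithm applies to each of them.

A *$g$-test* for a distribution $\mathcal S$ over $\{0,1\}^m$ is a randomized algorithm with two properties:

- it accepts every $x\in\{0,1\}^m$ with $\mathcal S(x)\ge2^{g-m}$ with probability at least $1/2$;
- it accepts a uniform string with probability at most $1/4$.

**Lemma 4.4.** *If* $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$*, then every samplable family $\{\mathcal S_{m,t}\}$ has a polynomial-time $O(\log(m+t))$-test. If* $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$*, then it has a polynomial-time $8$-test.*

*Proof.* For the first claim, draw $r$ as in Fact 4.2. If $\mathcal S_{m,t}(x)\ge2^{g-m}$, then with probability at least $2/3$,
$$\mathrm K^{\mathsf{poly}(p)}(xr)\le|xr|-g+O(\log p).$$
For a large enough $g=O(\log p)$, the assumed algorithm distinguishes this case from $\mathrm K(xr)>|xr|-5$, with error $1/8$ after repetition. The latter case holds with probability at least $15/16$ when $x$ is uniform. The two acceptance probabilities are thus at least $7/12$ and at most $3/16$.

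For the second claim, let the sampler $S$ use $d\ge m$ random bits. Draw a uniform affine map $h:\mathbb F_2^d\to\mathbb F_2^{d-m+5}$. Consider the NP statement that some $\sigma$ satisfies $S(\sigma)=x$ and $h(\sigma)=0$. For uniform $x$, it holds with probability at most $1/32$. If $\mathcal S_{m,t}(x)\ge2^{8-m}$, the expected number of witnesses is at least 8, so it holds with probability at least $7/8$ by Chebyshev's inequality.

Run an errorless heuristic for this statement, with failure probability $1/32$ on uniform $(x,h)$ and internal error $1/8$. Accept unless it answers "no". The two acceptance probabilities are at least $(7/8)^2$ and at most $3/16$. □

The next lemma is a standard form of universal extrapolation [IL90; HN23].

**Lemma 4.5.** *Assume* $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$*. Given $\mathcal G$, a circuit $Q$ that samples $m$-bit strings, and $\theta\in(0,1)$, one can construct in deterministic time $\mathsf{poly}(|Q|,1/\theta)$ a dyadic predictor $P_Q$ such that*
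$$\Pr_{y\sim Q}\big[P_Q(y_i\mid y_{<i})\ge(1-\theta)\,Q(y_i\mid y_{<i})\text{ for all }i\big]\ge1-\theta .$$

*Proof.* Let $\theta'=\theta^3/(8m^2)$. On a prefix $y_{<i}$, run $\mathsf{Inv}$ with error $\theta'$ for the map $\sigma\mapsto Q(\sigma)_{<i}$, and let $\sigma'$ be the result. Define $P_Q(1\mid y_{<i})$ as the estimate, within $\theta'$, of $\Pr[Q(\sigma')_i=1]$. Then
$$\mathrm E_{y\sim Q}\sum_i\big|P_Q(1\mid y_{<i})-Q(1\mid y_{<i})\big|\le2m\theta'.$$
By Markov's inequality, the sum is at most $\theta^2/(2m)$ except with probability $\theta/2$. By a union bound, $Q(y_i\mid y_{<i})\ge\theta/(2m)$ for all $i$ except with probability $\theta/2$. Together these two events imply the claim. □

## 5 A Polynomial-Time Universal Predictor

**Theorem 5.1.** *Assume* $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$*, and let $\{\mathcal S_{n,t}\}$ be samplable. Given any pseudorandom family $\mathcal G$, one can construct in deterministic time $\mathsf{poly}(n+t)$ a dyadic predictor $P$ whose next-bit probabilities are at least $1/\mathsf{poly}(n+t)$ and which satisfies*
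$$P(w)\ge\mathcal S_{n,t}(w)/\mathsf{poly}(n+t)\qquad\text{for all }w\in\{0,1\}^{\le n}.$$
*If* $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$*, then the last denominator can be replaced by $n^{c_1}$ for an absolute constant $c_1$.*

Let $\mathcal S$ be the average of $\mathcal S_{n,t}$ and the uniform distribution. This costs a factor of 2 and ensures that $\mathcal S(z)\ge2^{-n-1}$ for all $z$. For $z\in\{0,1\}^{\le n}$, let $\hat z$ be $z$ padded with zeros to length $n$.

### 5.1 Hash Schedules

Let $L$ be a power of two, chosen below, and let $\ell=\log(2L)$. A *schedule* is a sequence $\Sigma=(z_1,\dots,z_k)$ of $k=|\Sigma|\le L$ strings from $\{0,1\}^{\le n}$. Its *transcript* $X_\Sigma$ consists of $L$ pairs $(a_j,b_j)$. Each $a_j\in\{0,1\}^n$ is uniform. The bit $b_j$ equals $\langle a_j,\hat z_j\rangle$ for $j\le k$, and is uniform for $j>k$.

A *run* $z^k$ consists of $k\ge0$ copies of $z$. A schedule is *$R$-simple for $w$* if it is a concatenation of $R$ runs of prefixes of $w$.

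Define a sampler $\mathcal S'$ as follows. It draws a string from $\mathcal S$. It then draws a number $R$, together with $R$ prefix lengths and $R$ run lengths, using $\ell$ random bits for each number. If these describe a schedule $\Sigma$, it outputs $X_\Sigma$. Otherwise it outputs zeros.

Let $\mathsf T$ be the $g$-test for $\mathcal S'$ from Lemma 4.4, where $L$ is treated as an additional parameter. Choose $L$ to be the least power of two with
$$L>n+1+g+3(n+1)\ell. \tag{1}$$
Since $g=O(\log(n+t+L))$, we have $L\le\mathsf{poly}(n+t)$. When $g=8$, the number $L$ is bounded by an absolute polynomial in $n$. Note also that $L>6n$.

Let $\gamma=1/(8L)$ and $\mathrm{acc}(\Sigma)=\Pr[\mathsf T(X_\Sigma)=1]$. Let $\mathrm{est}(\Sigma)$ be the estimate of $\mathrm{acc}(\Sigma)$ within $\gamma/4$. Call $\Sigma$ *safe* if $\mathrm{est}(\Sigma)\le\mathrm{est}(\emptyset)+\gamma|\Sigma|$.

**Lemma 5.2.** *If $\Sigma$ is safe and $R$-simple for $w\in\{0,1\}^{\le n}$, where $1\le R\le n+1$, then*
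$$|\Sigma|<\log(1/\mathcal S(w))+g+3R\ell<L.$$

*Proof.* Safety gives $\mathrm{acc}(\Sigma)\le1/4+\gamma L+\gamma/2<1/2$. Every $x$ in the support of $X_\Sigma$ satisfies
$$\mathcal S'(x)\ge\mathcal S(w)\cdot2^{-(2R+1)\ell}\cdot2^{|\Sigma|-|x|}.$$
If the first inequality of the lemma failed, this would be at least $2^{g-|x|}$. Then $\mathrm{acc}(\Sigma)\ge1/2$, a contradiction. The second inequality follows from (1). □

Let $k_\Sigma(z)$ be the least $k\ge0$ such that either $|\Sigma|+k=L$ or
$$\mathrm{est}(\Sigma z^{k+1})>\mathrm{est}(\Sigma z^k)+\gamma .$$
This number is computable in polynomial time. If $\Sigma$ is safe, then so is $\Sigma z^{k_\Sigma(z)}$.

**Lemma 5.3.** *There is a randomized polynomial-time algorithm $\mathsf{Dec}_\Sigma$, taking $\Sigma$ as an input, with the following property. Let $\Sigma$ be safe and $R$-simple for $z$, where $0\le R\le n$, and let $k=k_\Sigma(z)$. Then $k<L$, and*
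$$\Pr_{A\in\mathbb F_2^{k\times n},\ \mathsf{Dec}}[\mathsf{Dec}_\Sigma(A,A\hat z)=\hat z]\ge(\gamma/2n)^{c_0}.$$

*Proof.* The schedule $\Sigma z^k$ is safe and $(R+1)$-simple for $z$. Hence $|\Sigma|+k<L$ by Lemma 5.2. By the definition of $k$, we get $\mathrm{acc}(\Sigma z^{k+1})-\mathrm{acc}(\Sigma z^k)\ge\gamma/2$.

Given $k+1$ pairs, let $f$ generate the first $|\Sigma|$ pairs of $X_\Sigma$, append the given pairs, pad with uniform pairs, and run $\mathsf T$. Apply Fact 4.3 to $f$. □

Taking $\Sigma$ to be empty gives the following form of Hirahara's reconstruction argument [Hir20]. We will need it in Section 6.

**Corollary 5.4.** *For every $z\in\{0,1\}^{\le n}$ there is $k<L$, with $k\le\log(1/\mathcal S_{n,t}(z))+O(\log(n+t))$, such that $\mathsf{Dec}_\emptyset(A,A\hat z)=\hat z$ with probability at least $1/\mathsf{poly}(n+t)$ for uniform $A\in\mathbb F_2^{k\times n}$.*

### 5.2 Predicting One Block

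Set
$$\Gamma=L\,(2n/\gamma)^{c_0},\qquad J=16L\Gamma\cdot2^{3\ell},\qquad\theta=1/J .$$
A *state* is a pair $(\Sigma,z)$ in which $\Sigma$ is safe and $R$-simple for $z$ for some $R\le|z|$. Fix a state. In this subsection, $y$ ranges over strings of length at most $n-|z|$.

**A reference sampler.** Let $Q$ draw $k\in\{0,\dots,L-1\}$, $A\in\mathbb F_2^{k\times n}$, and $v\in\{0,1\}^k$ uniformly. It outputs the last $n-|z|$ bits of $\mathsf{Dec}_\Sigma(A,v)$. By Lemma 5.3, every $y$ satisfies
$$Q(y)\ge2^{-k_\Sigma(zy)}/\Gamma. \tag{2}$$

Take $P_Q$ from Lemma 4.5 with parameter $\theta$, and define
$$P_0(b\mid y)=(1-1/L)\,P_Q(b\mid y)+1/(2L).$$
We have $(1-\theta)^n(1-1/L)^n\ge1/2$. So, with probability at least $1-\theta$, every prefix $y$ of a sample from $Q$ satisfies $P_0(y)\ge Q(y)/2$.

**Alarms.** Call $y$ an *alarm* if
$$P_0(y)<2^{-k_\Sigma(zy)}/(2\Gamma) \tag{3}$$
and no proper prefix of $y$ satisfies (3). Alarms are nonempty, form a prefix-free set, and can be recognized in polynomial time.

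By (2), every alarm satisfies $P_0(y)<Q(y)/2$. The alarms therefore have total probability at most $\theta$ under $Q$, and hence also under $P_0$.

**Betting on alarms.** Let $\alpha(y)$ be the probability that a sample from $P_0$, conditioned on the prefix $y$, begins with an alarm. Put $V(y)=1+J\alpha(y)$. Then $V(y)=\sum_bP_0(b\mid y)V(yb)$. Moreover, $V\ge1$ everywhere, $V\le2$ at the empty string, and $V\ge J$ at every alarm.

The number $\alpha(y)$ is the acceptance probability of a polynomial-size circuit, into which the lists of $\mathcal G$ used so far are hardwired. We estimate it within $1/(JL)$ and obtain $\tilde V(y)\in(1\pm1/L)V(y)$. Let $P_{\Sigma,z}(b\mid y)$ be proportional to $P_0(b\mid y)\tilde V(yb)$.

Both of these probabilities are at least $1/\mathsf{poly}(L)$. We can thus round them to binary fractions and lose a factor of at most $1-1/L$. This gives
$$P_{\Sigma,z}(b\mid y)\ge(1-3/L)\,P_0(b\mid y)\,\frac{V(yb)}{V(y)}.$$
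Multiplying along $y$, and using $L>6n$, we obtain
$$P_{\Sigma,z}(y)\ge P_0(y)V(y)/4. \tag{4}$$

### 5.3 Proof of Theorem 5.1

The predictor $P$ keeps a state $(\Sigma,z)$ and a current block $y$, all initially empty. It predicts the next bit by $P_{\Sigma,z}(\cdot\mid y)$. On reading a bit $b$, it proceeds as follows.

- If $yb$ is not an alarm, it replaces $y$ by $yb$.
- If $yb$ is an alarm, it appends the run $(zy)^{k_\Sigma(zy)}$ to $\Sigma$, replaces $z$ by $zyb$, and empties $y$.

The new pair is again a state. The whole procedure takes polynomial time.

Fix $w$, and write $w=y_1b_1\cdots y_Bb_B\,y_{B+1}$, where the strings $y_jb_j$ are the alarms that occur. Let $(\Sigma_j,z_j)$ be the state during block $j$, and let $k_j=k_{\Sigma_j}(z_jy_j)$.

No $y_j$ satisfies (3), so $P_0(y_j)\ge2^{-k_j}/(2\Gamma)$ in the corresponding state. Also $P_0(b_j\mid y_j)\ge1/(2L)$. By (4), each block $j\le B$ contributes to $P(w)$ a factor of at least
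$$\frac{2^{-k_j}}{2\Gamma}\cdot\frac1{2L}\cdot\frac J4=2^{-k_j+3\ell}.$$
The last block contributes at least $2^{-k_{B+1}}/(8\Gamma)$.

The schedule $(z_1y_1)^{k_1}\cdots(z_{B+1}y_{B+1})^{k_{B+1}}$ is safe and $(B+1)$-simple for $w$. Lemma 5.2 gives
$$\sum_jk_j<\log(1/\mathcal S(w))+g+3(B+1)\ell .$$
The terms that depend on $B$ cancel, and we conclude that
$$P(w)\ge\frac{2^{-\sum_jk_j+3B\ell}}{8\Gamma}\ge\frac{\mathcal S(w)}{2^{g}\cdot8\Gamma\cdot2^{3\ell}} .$$
The denominator is $2^g$ times an absolute polynomial in $L$. This proves both bounds of the theorem. □

### 5.4 Proof of Theorem 2.4

Fix a polynomial-time computable pseudorandom family $\mathcal G$. Let the sampler $S$ for $\mathcal S_{n,t}$ use $m$ random bits. Set
$$K=\lceil4n^{c_1}/\eta\rceil,\qquad\theta=\min\{1/(2K),\ \eta/(2(n+m))\}.$$
Apply Lemma 4.5 to the circuit $\sigma\mapsto(S(\sigma),\sigma)$ to obtain a predictor $P_1$. Call $\sigma$ *bad* if $P_1(S(\sigma),\sigma)<(1-\eta/2)2^{-m}$. Badness is decidable in polynomial time, and at most a $\theta$ fraction of the seeds are bad. Summing over the other seeds gives
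$$P_1(w)\ge(1-\eta/2)\Pr[S(\sigma)=w\text{ and $\sigma$ is not bad}].$$

Let $\mathcal F$ draw $K$ seeds and output $S(\sigma)$ for the first bad one, or $0^n$ if there is none. This is a samplable family, and
$$\mathcal F(w)\ge(K/2)\Pr[S(\sigma)=w\text{ and $\sigma$ is bad}].$$
Theorem 5.1 gives a predictor $P_2\ge\mathcal F/n^{c_1}$. Here it is essential that the loss does not depend on $K$. By the choice of $K$,
$$(1-\eta/2)P_1(w)+(\eta/2)P_2(w)\ge(1-\eta)\,\mathcal S_{n,t}(w).$$
The left side is a distribution on $\{0,1\}^n$ with efficiently computable prefix probabilities, so it defines a predictor. □

## 6 Finding a Shortest Hypothesis

**Theorem 6.1.** *Assume* $\mathrm{GapK^t}$-vs-K $\in\mathsf{pr\text{-}BPP}$*. There is a learner that satisfies the conclusion of Theorem 2.1 whenever it and its output program have access to a pseudorandom family $\mathcal G$.*

Theorem 2.1 follows, because its assumption makes some such $\mathcal G$ computable in polynomial time. Below we assume that $N$ exceeds a sufficiently large constant.

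### 6.1 The Cost of Teaching the Predictor

Let $M$ be a fixed polynomial in $N$. Let $\mathcal S$ choose a random length at most $N$ and a random program of that length. It runs the program $M$ times independently, for $N$ steps each, and cuts or pads each output to $n$ bits. Let $P$ be the predictor of Theorem 5.1 for $\mathcal S$.

For a sequence $w$ of $i\le M$ samples, write $\mathcal H(w)$ and $\mathcal D_\Pi(w)$ for its probabilities under the product distributions. Every $N$-sampler $\Pi$ of length $s$ satisfies
$$\mathcal S(w)\ge2^{-s}\mathcal D_\Pi(w)/O(N),\qquad P(w)\ge2^{-s'}\mathcal D_\Pi(w), \tag{5}$$
where $s'=s+O(\log N)\le2N$.

For $i<M$, let $P_w$ be the distribution that $P$ assigns to the next $n$ bits after $w$. The *loss* $\log(1/P_w(x))$ is at most $O(n\log N)\le N^2$ for every $x$. Its expectation under $\mathcal H$ is $\mathrm{Ent}(\mathcal H)+\mathrm{KL}(\mathcal H\|P_w)$.

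**Lemma 6.2.** *Suppose that $\mathrm{KL}(\mathcal H\|\mathcal D_\Pi)\le\delta<\epsilon'$. Draw samples from $\mathcal H$ until the sequence $w$ drawn so far satisfies $\mathrm{KL}(\mathcal H\|P_w)\le\epsilon'$ or contains $M$ samples. Let $\tau$ be the number of samples drawn, and let $C=s'+\log(\mathcal H(w)/\mathcal D_\Pi(w))$. Then*
$$\mathrm E[\tau]\le\frac{s'}{\epsilon'-\delta},\qquad\mathrm E[\max(C,0)]\le\frac{\epsilon's'}{\epsilon'-\delta}+2 .$$

*Proof.* By (5), $C\ge\log(\mathcal H(w)/P(w))$. Each sample that is drawn adds, in conditional expectation, at most $\delta$ to $C$ and more than $\epsilon'$ to $\log(\mathcal H(w)/P(w))$. Since $\tau$ is a bounded stopping time,
$$\epsilon'\,\mathrm E[\tau]\le\mathrm E[C]\le s'+\delta\,\mathrm E[\tau].$$
This gives the first bound, and also $\mathrm E[C]\le\epsilon's'/(\epsilon'-\delta)$.

The stopped sequences form a prefix-free set. Hence $\Pr[C\le-u]\le\Pr[\mathcal H(w)\le2^{-u}P(w)]\le2^{-u}$ for all $u\ge0$. Integrating gives $\mathrm E[\max(-C,0)]\le2$. □

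### 6.2 Proof of Theorem 6.1

Set $M=24N^5$, $\xi=1/(8N^2)$, and $\epsilon'=\epsilon-4\xi$. Let $\mathsf{Dec}$ be the decoder of Corollary 5.4 for $\mathcal S$. Here $\hat w$ denotes $w$ padded to $Mn$ bits.

For the analysis, fix $\delta\le\epsilon-1/N$ and an $N$-sampler $\Pi$ of length $s$ with $\mathrm{KL}(\mathcal H\|\mathcal D_\Pi)\le\delta$. Let $\rho=\epsilon/(\epsilon-\delta)\le N^2$.

**Claim 6.3.** *There is $p=1/\mathsf{poly}(N)$, depending only on $N$, with the following property. There are integers $i<M$ and $j\le k\le\mathsf{poly}(N)$ with $k-j\le\rho(s+O(\log N))$, and a set $W$ of sequences of $i$ samples, such that:*

1. *every $w\in W$ satisfies $\mathrm{KL}(\mathcal H\|P_w)\le\epsilon'$ and $\mathcal H(w)\le2^{-j}$;*
2. *for $w\sim\mathcal H^i$ and uniform $A\in\mathbb F_2^{k\times Mn}$, we have $\Pr[w\in W\text{ and }\mathsf{Dec}(A,A\hat w)=\hat w]\ge p$.*

*Proof.* We have $\epsilon'-\delta\ge(1-1/(2N))(\epsilon-\delta)$. Lemma 6.2 thus gives $\mathrm E[\tau]\le4N^2$ and
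$$\mathrm E[\max(C,0)]\le C_0:=\rho(s'+2)+2 .$$
By Markov's inequality, $\Pr[C\le C_0+1]\ge1/(C_0+1)\ge1/(3N^3)$, while $\Pr[\tau=M]\le1/(6N^3)$. So with probability at least $1/(6N^3)$, the stopped sequence $w$ has $\tau<M$ and $C\le C_0+1$.

For such $w$, Corollary 5.4 and (5) give a number of rows
$$k(w)\le s+\log\frac1{\mathcal D_\Pi(w)}+O(\log N)\le\log\frac1{\mathcal H(w)}+C_0+O(\log N)$$
from which $\mathsf{Dec}$ recovers $\hat w$ with inverse-polynomial probability. Put $j(w)=\min\{k(w),\lfloor\log(1/\mathcal H(w))\rfloor\}$. The triple $(\tau,j(w),k(w))$ takes only polynomially many values. Let $(i,j,k)$ be the most likely value, and let $W$ consist of the sequences that attain it. ◇

The learner has three steps. None of them depends on $\Pi$ or $\delta$.

**Step 1: Learn a long proxy.** Let $\zeta=p^2/(768M)$. Construct a second predictor as in Section 6.1, with horizon $M'=\lceil100N/\zeta\rceil$, and feed it $M'$ samples from $\mathcal H$. Apply Lemma 6.2 to the true sampler of $\mathcal H$, with $\delta=0$ and threshold $\zeta$. With probability at least $0.98$, one of the $M'$ next-sample distributions is within divergence $\zeta$ of $\mathcal H$.

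Using fresh samples, approximate the expected loss of each of these distributions within $\zeta$. Let $\tilde{\mathcal H}$ be the one with the least empirical loss, and let $\tilde h$ be that loss. With overall probability at least $0.95$,
$$\mathrm{KL}(\mathcal H\|\tilde{\mathcal H})\le3\zeta,\qquad|\tilde h-\mathrm{Ent}(\mathcal H)|\le2\zeta\le\xi .$$
By Pinsker's inequality, $\Delta_{\rm tv}(\mathcal H^i,\tilde{\mathcal H}^i)\le\sqrt{3\zeta M}=p/16$ for all $i\le M$.

**Step 2: Fix a validation set.** Draw $\mathsf{poly}(N)$ further samples. There are at most $2^{Mn}$ distributions $P_w$. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all of their empirical losses are accurate within $\xi$.

Say that $w$ *passes* if the empirical loss of $P_w$ is at most $\tilde h+\epsilon-2\xi$. From now on, assume that Steps 1 and 2 succeed. Then every passing $w$ satisfies $\mathrm{KL}(\mathcal H\|P_w)\le\epsilon$, and every $w\in W$ passes.

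**Step 3: Search for a cheap training sequence.** A *trial* for a triple $(i,j,k)$ is the following experiment.

1. Draw $A\in\mathbb F_2^{k\times Mn}$ and $v\in\{0,1\}^j$ uniformly. Let $A_1$ consist of the first $j$ rows of $A$, and $A_2$ of the others.
2. Let $w(\sigma)$ be the output of the sampler for $\tilde{\mathcal H}^i$ on seed $\sigma$. Run $\mathsf{Inv}$, with error $p/8$, for the map $(A_1,\sigma)\mapsto(A_1,A_1\hat w(\sigma))$ on the input $(A_1,v)$. Let $\sigma'$ be the returned seed, and put $w=w(\sigma')$.
3. Declare success if $w$ passes and $\mathsf{Dec}(A,\ v\circ A_2\hat w)=\hat w$.

**Claim 6.4.** *For the triple of Claim 6.3, a trial succeeds with probability at least $p^2/16$.*

*Proof.* Let $\pi(A_1,v)=\Pr_{w\sim\mathcal H^i}[A_1\hat w=v]$. Call $(A_1,v)$ *light* if $\pi(A_1,v)\le8\cdot2^{-j}/p$. For each $w\in W$,
$$\mathrm E_{A_1}[\pi(A_1,A_1\hat w)]\le\mathcal H(w)+2^{-j}\le2\cdot2^{-j}.$$
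Hence $(A_1,A_1\hat w)$ is light except with probability $p/4$.

First consider the experiment in which $w\sim\mathcal H^i$ and $v=A_1\hat w$. By Claim 6.3, with probability at least $3p/4$ the success condition holds and $(A_1,v)$ is light.

Next, keep this distribution of $(A_1,v)$, but obtain $w$ from the inverter. The joint distribution of $(A_1,v,w)$ changes by at most $p/8+2\Delta_{\rm tv}(\mathcal H^i,\tilde{\mathcal H}^i)\le p/4$. So the same event still has probability at least $p/2$.

Finally, let $v$ be uniform. Given $A_1$, each light value of $v$ now has probability $2^{-j}\ge(p/8)\,\pi(A_1,v)$. The trial therefore succeeds with probability at least $(p/8)(p/2)$. ◇

Success is decided by a circuit of size $\mathsf{poly}(N)$ whose input is the randomness of the trial, including the coins of $\mathsf{Inv}$ and $\mathsf{Dec}$. Let $T=\mathsf{poly}(N)$ exceed both this size and $16/p^2$. Then some string in $\mathcal G_T$ makes the trial of Claim 6.4 succeed. The learner tries every triple with every string in $\mathcal G_T$, and chooses a successful trial with the least $k-j$.

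The output program stores $n,N,i,j,k$, the index of the string in $\mathcal G_T$, and the $k-j$ bits $A_2\hat w$. From $\mathcal G_T$ it reads $A$, $v$, and the coins of $\mathsf{Dec}$. It then decodes $w$, constructs $P$, and samples from $P_w$. It needs neither the proxy nor the validation set.

The program runs in time $\mathsf{poly}(N)$. Its divergence is at most $\epsilon$, because $w$ passes. Its length is $k-j+O(\log N)\le\rho(s+O(\log N))$. The success of Steps 1 and 2 does not depend on $\Pi$ or $\delta$, so this bound holds for all of them simultaneously. □

### 6.3 Proof of Theorem 2.3

Item 1 implies Items 2 and 3 by Theorems 5.1 and 6.1, with a random $\mathcal G$.

For the converses, let $(x,1^s,1^t)$ be an instance of $\mathrm{GapK^t}$-vs-K. We may assume $s=O(|x|)$. Let $N$ be a large enough polynomial in $|x|+t$. We use the classical coding theorem: if a fixed halting randomized procedure with $O(\log N)$ bits of input produces $x$ with probability $q$, then $\mathrm K(x)\le\log(1/q)+O(\log N)$.

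Assume Item 2. Generate a predictor $P$ for the output of a random program of random length, run for $t$ steps. If $\mathrm K^t(x)\le s$, then $P(x)\ge2^{-s}/\mathsf{poly}(N)$ with probability at least $2/3$. Accept when this inequality holds. If we accept with probability at least $1/3$, then $\mathrm E[P(x)]\ge2^{-s}/\mathsf{poly}(N)$, and hence $\mathrm K(x)\le s+O(\log N)$.

Assume Item 3. Run the learner on the point mass at $x$, with $\epsilon=1/2$ and a random $\mathcal G$. Accept if its hypothesis has at most $s+c\log N$ bits and prints $x$ in one run within its time bound. If $\mathrm K^t(x)\le s$, we accept with probability at least $0.99\cdot0.9\cdot2^{-1/2}>0.6$. If we accept with probability at least $1/3$, then a random program of at most that length, run with a random $\mathcal G$, prints $x$ with probability at least $2^{-s}/\mathsf{poly}(N)$. Again $\mathrm K(x)\le s+O(\log N)$. □

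## 7 NP-Hardness Beyond the Threshold

For a vertex set $U$ of a graph with nonnegative rational edge weights, let $\mu(U)$ be the fraction of vertices in $U$. Let $\mathrm{wt}(\partial U)$ be the total weight of the edges leaving $U$.

**Theorem 7.1** ([OAI26]; the balanced form is recorded in [Bon26, Lemma 3]). *There is a constant $\eta_0>0$ such that, for every fixed $h\ge1$, it is NP-hard to distinguish the following cases.*

- *Yes: some $S$ with $\eta_0\le\mu(S)\le1-\eta_0$ satisfies $\mathrm{wt}(\partial S)\le1$.*
- *No: every $U$ satisfies $\mathrm{wt}(\partial U)\ge h\,\mu(U)(1-\mu(U))$.*

We first adjust the size of the cut.

**Lemma 7.2.** *Fix $\alpha,\xi\in(0,1)$ with $(1+\xi)\alpha<1$. For a graph on $\nu$ vertices, it is NP-hard to distinguish the following cases.*

- *Yes: some $S$ with $\alpha\nu\le|S|\le(1+\xi)\alpha\nu$ satisfies $\mathrm{wt}(\partial S)\le\xi\alpha\nu$.*
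- *No: every $U$ with $|U|\le(1-\xi)\nu$ satisfies $\mathrm{wt}(\partial U)\ge|U|$.*

*Proof.* Choose $R$ with $(1-\eta_0)^R\le\xi\alpha$, and then $h\ge R/(\xi^2\alpha)$. Take the $R$-th Cartesian power of the $\nu_0$-vertex graph from Theorem 7.1, and divide each edge weight by $\nu_0^{R-1}$. The weight of a cut is then the sum, over the $R$ coordinates, of the average cut weight of its slices in that coordinate.

In the Yes case, classify the tuples according to which coordinates lie in the given cut. Each class has measure at most $\xi\alpha$, so some union of classes has measure in $[\alpha,(1+\xi)\alpha]$. Each of its slices has cut weight at most 1, so its own cut weight is at most $R$.

In the No case, each slice has cut weight at least $h$ times the variance of its indicator. The Efron–Stein inequality gives $\mathrm{wt}(\partial U)\ge h\,\mu(U)(1-\mu(U))$.

Multiplying all weights by $\nu/(\xi h)$, where $\nu=\nu_0^R$, proves the lemma. □

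### 7.1 The Reduction

Fix $0<\delta<\epsilon$ and $\rho'<\rho=\epsilon/(\epsilon-\delta)$. Put $\alpha=1/(\rho(1-5\xi))$, where $\xi>0$ is a rational constant so small that
$$(1+\xi)\alpha<1\qquad\text{and}\qquad\rho'(1+3\xi)\alpha\le1-2\xi. \tag{6}$$

Let $(V,E)$ be an instance of Lemma 7.2, where we may assume that $\nu$ is large. Set $\beta=\nu^3$ and $\kappa_e=\lceil\beta\min\{\mathrm{wt}(e),\nu\}\rceil$ for each edge $e$. For $T\subseteq V$, define
$$\mathrm{gain}(T)=\max_{U\subseteq T}\big(\beta|U|-\kappa(\partial U)\big).$$
This function has three properties.

- Always, $\mathrm{gain}(V)=\beta\nu$.
- In the Yes case, $\kappa(\partial S)\le\xi\alpha\beta\nu+\nu^2$, so $\mathrm{gain}(S)\ge(1-2\xi)\alpha\beta\nu$.
- In the No case, $\mathrm{gain}(T)=0$ whenever $|T|\le(1-\xi)\nu$.

**A matrix that encodes the gain.** We build a matrix $\Lambda$ as follows.

- Each vertex $v$ owns $\beta+\sum_{e\ni v}\kappa_e$ rows. Let $m$ be the total number of rows.
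- Each vertex owns $d=\beta\nu$ *signal columns*, supported on its own rows.
- Each edge $e$ owns $2\kappa_e$ *noise columns*, supported on the rows of its two endpoints.

The entries in these supports are independent and uniform in $\mathbb F=\mathbb F_{2^b}$, where $b=\nu+\lceil\log m\rceil+7$. Let $r(T)$ be the rank of all noise columns together with the signal columns of $V\setminus T$.

**Lemma 7.3.** *With probability at least $0.99$, we have $r(T)=m-\mathrm{gain}(T)$ for all $T\subseteq V$.*

*Proof.* By the Schwartz–Zippel lemma and a union bound, except with probability $2^\nu m/2^b$, each $r(T)$ equals the size of a maximum matching between the rows and the relevant columns. By the deficiency form of Hall's theorem, $m-r(T)$ is then the maximum, over sets of rows, of the number of rows minus the number of adjacent columns.

All rows of one vertex have the same neighbors, so it suffices to consider the rows of a vertex set $U$. For them the difference is
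$$\beta|U|+\sum_{v\in U}\sum_{e\ni v}\kappa_e-2\sum_{e\cap U\ne\emptyset}\kappa_e-d\,|U\setminus T|=\beta|U|-\kappa(\partial U)-d\,|U\setminus T| .$$
If $U\not\subseteq T$, this is at most 0, which is its value at $U=\emptyset$. Hence the maximum is $\mathrm{gain}(T)$. □

We assume this event from now on. In particular, $r(T)-r(V)=\beta\nu-\mathrm{gain}(T)$.

**The distribution.** Let $\lambda$ be a large enough polynomial in $\nu$. Choose $Z_v\in\mathbb F^\lambda$ uniformly for each vertex $v$. Let $I_0=b\beta\nu$, and choose a binary fraction $q\in(0,1)$ with $O(\log\nu)$ bits such that
$$\frac{\epsilon}{1-\xi\alpha}<qI_0\le\frac{\epsilon}{1-3\xi\alpha}.$$

With probability $1-q$, the distribution $\mathcal H_Z$ outputs a fixed dummy string. Otherwise it draws a uniform matrix $u_v\in\mathbb F^{d\times\lambda}$ for each $v$, and a uniform noise vector $\omega$. It sets $x_v=u_vZ_v$ and outputs $(u,y)$, where $y=\Lambda(x,\omega)$. A flag bit separates the two cases.

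The reduction outputs the sampler for $\mathcal H_Z$, the threshold $s=\lceil(1+2\xi)\alpha\nu\lambda b\rceil$, and a large enough $N=\mathsf{poly}(\nu,\lambda)$. By (6), for large $\lambda$,
$$\rho'(s+c\log N)\le(1-2\xi)\nu\lambda b. \tag{7}$$

### 7.2 Completeness

Consider the program that stores $\Lambda$, $q$, $\lambda$, $S$, and $(Z_v)_{v\in S}$. It imitates $\mathcal H_Z$, except that it draws $x_v$ uniformly for $v\notin S$. Its length is $|S|\lambda b+\mathsf{poly}(\nu)+O(\log\lambda)\le s$, since the middle term does not depend on $\lambda$.

Given $u$, the true $y$ is uniform on an affine space of dimension $r(V)$. The program's $y$ is uniform on an affine space of dimension $r(S)$ that contains it. The divergence is therefore
$$qb\,(r(S)-r(V))\le qI_0\big(1-(1-2\xi)\alpha\big)\le\epsilon\big(1-(1-5\xi)\alpha\big)=\delta .$$
Thus $\mathrm{MDL}^N_\delta(\mathcal H_Z)\le s$.

### 7.3 Soundness

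Let $\theta=bd+\lceil\log\nu\rceil+1$, and take $\lambda$ so large that $\xi\lambda b\ge\theta+8$. The next proof uses the restriction to a blockwise-dense source from [GLM+16].

**Lemma 7.4.** *In the No case, every fixed distribution $\mathcal D$ satisfies*
$$\Pr_Z[\mathrm{KL}(\mathcal H_Z\|\mathcal D)\le\epsilon]\le2^{-(1-\xi)\nu(\lambda b-\theta)} .$$

*Proof.* Suppose not. Let $Z$ be uniform on the set $\mathcal Z$ of values for which the divergence is at most $\epsilon$. Take a maximal $T\subseteq V$ such that some value $z_T$ satisfies $\Pr[Z_T=z_T]\ge2^{-\theta|T|}$. The empty set has this property, so $T$ exists.

The density of $\mathcal Z$ is then at most $2^{-|T|(\lambda b-\theta)}$. Hence $|T|<(1-\xi)\nu$, and so $\mathrm{gain}(T)=0$.

Condition on $Z_T=z_T$. By maximality, for each $I\subseteq V\setminus T$, every value of $Z_I$ has probability at most $2^{-\theta|I|}$. Let $Z'$ be an independent copy of $Z$. For each $v$ with $Z_v\ne Z'_v$, the event $u_vZ_v=u_vZ'_v$ has probability $2^{-bd}$, independently across vertices. Write $\nu'=|V\setminus T|$. The collision probability of $x_{V\setminus T}$, averaged over $u$, is at most
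$$\sum_{I\subseteq V\setminus T}2^{-\theta|I|}\,2^{-bd(\nu'-|I|)}=2^{-bd\nu'}\big(1+2^{bd-\theta}\big)^{\nu'}\le2\cdot2^{-bd\nu'} .$$

By Jensen's inequality, the entropy of $(x_{V\setminus T},\omega)$ given $u$ is within one bit of its maximum. A surjective linear map does not increase this deficiency, and $x_T$ is determined by $u$. Hence $\mathrm{Ent}(y\mid u)\ge b\,r(T)-1$. On the other hand, $\mathrm{Ent}(y\mid u,Z)=b\,r(V)$.

The mutual information between $Z$ and one sample from $\mathcal H_Z$ is therefore at least
$$q(I_0-1)\ge qI_0(1-\xi\alpha)>\epsilon .$$
But this mutual information is at most $\mathrm E_Z[\mathrm{KL}(\mathcal H_Z\|\mathcal D)]\le\epsilon$, a contradiction. □

Each sampler defines one distribution, whatever its running time. There are fewer than $2^{(1-2\xi)\nu\lambda b+1}$ programs of length at most $(1-2\xi)\nu\lambda b$. By Lemma 7.4, a union bound, and (7), with probability at least $0.99$ we have
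$$\mathrm{MDL}_\epsilon(\mathcal H_Z)>\rho'(s+c\log N).$$
Including the failure probability of Lemma 7.3, the reduction is correct with probability at least $0.98$ in both cases. This completes the proof of Theorem 2.2. □
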